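\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\name}{\textsc{psg\_leco}}

\title{A Short Convergence Proof for a Projected Stochastic Gradient Method with Linear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the almost sure convergence theorem of Krklec Jerinki\'c, Morini and Yousefi for a stochastic gradient method with inexact projections onto an affine set. The projection error is orthogonal to the feasible set, so it affects the exact projections of the iterates only through the point at which the gradient is sampled. One descent inequality for these projections and the convergence of nonnegative supermartingales then yield the theorem. The proof does not use the bounded gradient assumption of the original result, and it needs only square summable projection tolerances.
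\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the problem
\begin{equation}\label{problem}
\min_{x\in S} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad S=\{x\in\R^n \mid Ax=b\},
\end{equation}
with $f_i\in C^1(\R^n)$, $b\in\R^m$, and $A\in\R^{m\times n}$ of rank $m<n$. The function $f$ may be nonconvex.

When $N$ and $m$ are large, both the gradient of $f$ and the projection $\pi_S$ onto $S$ are costly. The \name\ method of Krklec Jerinki\'c, Morini and Yousefi \cite{KMY} replaces the first by a mini-batch estimate and the second by an approximate linear solve, so its iterates $x_k$ may be infeasible. Their main result \cite[Theorem 2]{KMY} deals with diminishing step-sizes. It states that, almost surely, $f(x_k)$ converges and an optimality measure tends to zero along a subsequence. The proof follows the values $f(x_k)$, and most of its length is spent on the terms created by moves orthogonal to $S$.

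We follow the values $f(\pi_S(x_k))$ instead, and these terms do not arise. This is an instance of the virtual iterate technique \cite{Mania,SK}, applied to an orthogonal splitting used for convex problems in \cite{LZ}. The proof consists of one summed recursion for the infeasibility, one descent inequality and one supermartingale. It gives both conclusions of \cite[Theorem 2]{KMY} under weaker hypotheses. No bound on $\|\nabla f(x_k)\|$ is assumed, and the projection tolerances need only be square summable rather than R-linearly convergent.

\medskip\noindent\textbf{Outline of the paper.}
The method is recalled in \S\ref{sec:method}. The proof is in \S\ref{sec:analysis}, where it is followed by two by-products. In \S\ref{sec:related} we compare it with the original proof and identify the sources of its ingredients. We conclude in \S\ref{sec:con}.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\E$ for expectation. Relations between random variables are understood almost surely.

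\section{Description of the method}\label{sec:method}

Let $D=A^T(AA^T)^{-1}$ and $P=I-DA$. The matrix $P$ is the orthogonal projector onto the null space of $A$, and
\begin{equation}\label{proj}
PA^T=0,\qquad \pi_S(x)=x-D(Ax-b)=Px+Db .
\end{equation}
An inexact projection of $y$ is a point $y-A^T\lambda$, where $\lambda$ solves $AA^T\lambda=Ay-b$ approximately. Algorithm \ref{alg} restates the method of \cite{KMY}.

\begin{algorithm}[ht]
\caption{\name\ \cite{KMY}}\label{alg}
\begin{algorithmic}[1]
\State The deterministic inputs are $x_0\in\R^n$, sequences $\alpha_k>0$, $\eta_k\ge0$, $\mu_k\ge0$, bounds $0<\delta_\ell<\delta_u$, and $\Delta_0\in[\alpha_0\delta_\ell,\alpha_0\delta_u]$.
\For{$k=0,1,\dots$}
\State Given a partition $\N_k^1,\dots,\N_k^r$ of $\{1,\dots,N\}$, draw $i$ uniformly from $\{1,\dots,r\}$.
\State Form $g_k=\frac rN\sum_{j\in\N_k^i}\nabla f_j(x_k)$ and $y_k=x_k-\Delta_kg_k$.
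\State Take $x_{k+1}=y_k-A^T\lambda_k$, with any $\lambda_k$ such that
\begin{equation}\label{residual}
\|AA^T\lambda_k-(Ay_k-b)\|\le\eta_k\|Ax_k-b\|+\mu_k .
\end{equation}
\State For some scalar $\delta_k$, put $\Delta_{k+1}=\alpha_{k+1}\max\{\delta_\ell,\min\{\delta_k,\delta_u\}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\F_k$ be the $\sigma$-algebra describing the run before the draw at iteration $k$. Thus $x_k$, $\Delta_k$ and the current partition are $\F_k$-measurable, and the draw is uniform given $\F_k$. By construction,
\begin{equation}\label{basic}
\E[g_k\mid\F_k]=\nabla f(x_k),\qquad \alpha_k\delta_\ell\le\Delta_k\le\alpha_k\delta_u .
\end{equation}

\section{Theoretical Analysis}\label{sec:analysis}

We work under four assumptions.

\begin{assumption}\label{A1}
The gradient $\nabla f$ is $L$-Lipschitz on $\R^n$, for some $L>0$.
\end{assumption}

\begin{assumption}\label{A2}
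There is $f^*\in\R$ with $f\ge f^*$ on $\R^n$.
\end{assumption}

\begin{assumption}\label{A3}
The tolerances satisfy $\eta_k\le\eta<1$ for all $k$, and $\sum_k\mu_k^2<\infty$.
\end{assumption}

\begin{assumption}\label{A4}
For some constant $\nu$ and all $k$, $\E[\|g_k-\nabla f(x_k)\|^2\mid\F_k]\le\nu$.
\end{assumption}

Assumptions \ref{A1}, \ref{A2} and \ref{A4} are Assumptions 1, 2 and 5 of \cite{KMY}. Assumption 3 of \cite{KMY} asks that $\mu_k\to0$ R-linearly, and so implies ours. Assumption 4 of \cite{KMY}, which bounds the gradients along infeasible runs, is not used.

We rely on two textbook facts. The first is Doob's theorem \cite[\S4.2]{Durrett}: \emph{a supermartingale bounded below by a constant converges almost surely to a finite limit.} The second is the inequality
\begin{equation}\label{taylor}
|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\frac L2\|y-x\|^2,\qquad x,y\in\R^n,
\end{equation}
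which follows from Assumption \ref{A1} by integrating along the segment from $x$ to $y$.

Define the $\F_k$-measurable vectors
\[
z_k=\pi_S(x_k),\qquad w_k=x_k-z_k=D(Ax_k-b),\qquad p_k=P\nabla f(x_k).
\]
The optimality measure of \cite{KMY} is $d(x)=\pi_S(x-\nabla f(x))-x$. By \eqref{proj},
\begin{equation}\label{dsplit}
d(x_k)=-p_k-w_k .
\end{equation}
The first lemma describes the two components of $x_k$.

\begin{lemma}\label{lem:split}
Under Assumption \ref{A3}, the following hold.
\begin{itemize}
\item[a)] $z_{k+1}=z_k-\Delta_kPg_k$ for all $k$.
\item[b)] $\sum_{k=0}^\infty\|w_k\|^2\le\kappa$ for a deterministic constant $\kappa$. In particular, $w_k\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By \eqref{proj}, $z_{k+1}-z_k=P(x_{k+1}-x_k)=P(-\Delta_kg_k-A^T\lambda_k)=-\Delta_kPg_k$.

\smallskip\noindent
b) Let $e_k=\|Ax_k-b\|$. The left side of \eqref{residual} is $e_{k+1}$, so the convexity of the square gives
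\[
e_{k+1}^2\le(\eta e_k+\mu_k)^2\le\eta e_k^2+\frac{\mu_k^2}{1-\eta}.
\]
Summing over $k<K$, we get $(1-\eta)\sum_{k=0}^Ke_k^2\le e_0^2+(1-\eta)^{-1}\sum_{k=0}^\infty\mu_k^2$ for every $K$. It remains to note that $\|w_k\|\le\|D\|e_k$.
\end{proof}

All the expectations below are finite. Indeed, if $z_k$ is square integrable, then so are $x_k$ (by item b), $g_k$ (by Assumptions \ref{A1} and \ref{A4}) and $z_{k+1}$ (by item a). Moreover, $f$ grows at most quadratically by \eqref{taylor}.

Item a) says that $z_k$ takes a stochastic gradient step within $S$, with the gradient sampled at $z_k+w_k$. The cost of this displacement is only quadratic in $w_k$.

\begin{lemma}\label{lem:descent}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold, and put $\beta_k=\frac L2(\|w_k\|^2+\nu\Delta_k^2)$. If $2L\delta_u\alpha_k\le1$, then
\begin{equation}\label{descent}
\E[f(z_{k+1})\mid\F_k]\le f(z_k)-\frac{\Delta_k}2\|p_k\|^2+\beta_k .
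\end{equation}
\end{lemma}

\begin{proof}
Given $\F_k$, the vector $Pg_k$ has mean $p_k$ and, since $\|P\|\le1$, variance at most $\nu$. Hence Lemma \ref{lem:split}a) and \eqref{taylor} give
\[
\E[f(z_{k+1})\mid\F_k]\le f(z_k)-\Delta_k\nabla f(z_k)^Tp_k+\frac L2\Delta_k^2\big(\|p_k\|^2+\nu\big).
\]
Since $\nabla f(x_k)^Tp_k=\|p_k\|^2$ and $\|\nabla f(x_k)-\nabla f(z_k)\|\le L\|w_k\|$, we have
\[
\nabla f(z_k)^Tp_k\ge\|p_k\|^2-L\|w_k\|\|p_k\|\ge\frac34\|p_k\|^2-L^2\|w_k\|^2 .
\]
Substituting this bound and using $L\Delta_k\le\frac12$ proves \eqref{descent}.
\end{proof}

We can now prove the main theorem, which contains \cite[Theorem 2]{KMY}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. With probability one,
\[
\liminf_{k\to\infty}\|d(x_k)\|=0
\]
and $f(x_k)$ converges to a finite limit.
\end{theorem}

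\begin{proof}
Fix $\bar k$ such that $2L\delta_u\alpha_k\le1$ for all $k\ge\bar k$. By Lemma \ref{lem:descent},
\[
M_k=f(z_k)+\frac12\sum_{j=\bar k}^{k-1}\Delta_j\|p_j\|^2-\sum_{j=\bar k}^{k-1}\beta_j,\qquad k\ge\bar k,
\]
is a supermartingale. It is bounded below by a constant, because $f\ge f^*$ and $\sum_j\beta_j\le\frac L2(\kappa+\nu\delta_u^2\sum_j\alpha_j^2)$. Thus it converges almost surely to a finite limit.

Fix a path on which $M_k$ converges. The second sum in $M_k$ converges and $f(z_k)\ge f^*$, so the first sum is bounded. Being nondecreasing, it converges too. Therefore
\begin{equation}\label{key}
\sum_{k=0}^\infty\Delta_k\|p_k\|^2<\infty\qquad\text{and}\qquad f(z_k)\text{ converges}.
\end{equation}
As $\sum_k\Delta_k\ge\delta_\ell\sum_k\alpha_k=\infty$, we obtain $\liminf_k\|p_k\|=0$. The first claim follows from \eqref{dsplit} and $w_k\to0$.

Taking $x=z_k$ and $y=z_k-\nabla f(z_k)/L$ in \eqref{taylor} gives $\|\nabla f(z_k)\|^2\le2L(f(z_k)-f^*)$. Hence $\nabla f(z_k)$ is bounded along the path, and \eqref{taylor} yields
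\[
|f(x_k)-f(z_k)|\le\|\nabla f(z_k)\|\|w_k\|+\frac L2\|w_k\|^2\to0 .
\]
With \eqref{key}, this proves the second claim.
\end{proof}

The proof of the main theorem is complete, and the rest of this section records two by-products. So far the sampling rule has entered only through \eqref{basic} and Assumption \ref{A4}. Since there are finitely many mini-batches, the lower limit is in fact a limit.

\begin{corollary}\label{cor:lim}
Under the hypotheses of Theorem \ref{thm:main}, almost surely $d(x_k)\to0$ and every limit point of $\{x_k\}$ is feasible and stationary for \eqref{problem}.
\end{corollary}

\begin{proof}
Each mini-batch has conditional probability $1/r$, so Assumption \ref{A4} gives $\|g_k-\nabla f(x_k)\|^2\le r\nu$. Fix a path as in the previous proof on which this bound holds for all $k$. Since $\nabla f(z_k)$ and $w_k$ are bounded, so is $g_k$.

Let $a_k=\|P\nabla f(z_k)\|$. By Lemma \ref{lem:split}a), $|a_{k+1}-a_k|\le L\Delta_k\|g_k\|\le C\alpha_k$, where $C$ depends on the path. Also $|a_k-\|p_k\||\le L\|w_k\|$, so \eqref{key} and Lemma \ref{lem:split}b) give $\sum_k\alpha_ka_k^2<\infty$. Consequently, the differences
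\[
|a_{k+1}^3-a_k^3|\le3C\alpha_k(a_k+C\alpha_k)^2\le6C\alpha_ka_k^2+6C^3\alpha_k^3
\]
are summable, and $a_k$ converges. Its limit is zero because $\sum_k\alpha_k=\infty$. Thus $p_k\to0$, and $d(x_k)\to0$ by \eqref{dsplit}. By continuity, a limit point $\bar x$ satisfies $\bar x=\pi_S(\bar x)$ and $P\nabla f(\bar x)=0$.
\end{proof}

Lemma \ref{lem:descent} also covers a constant sequence $\{\alpha_k\}$.

\begin{theorem}\label{thm:const}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\alpha_k=\alpha\le1/(2L\delta_u)$ for all $k$. Then
\[
\limsup_{K\to\infty}\E\left[\frac1K\sum_{k=0}^{K}\|d(x_k)\|^2\right]\le\frac{\alpha L\nu\delta_u^2}{\delta_\ell}.
\]
\end{theorem}

\begin{proof}
Taking expectations in \eqref{descent} and summing, we find
\[
\alpha\delta_\ell\sum_{k=0}^K\E\big[\|p_k\|^2\big]\le2(f(z_0)-f^*)+L\kappa+(K+1)L\nu\alpha^2\delta_u^2 .
\]
The vectors $p_k$ and $w_k$ are orthogonal, so $\sum_{k=0}^K\|d(x_k)\|^2\le\kappa+\sum_{k=0}^K\|p_k\|^2$ by \eqref{dsplit}. Combine the two bounds, divide by $K$ and let $K\to\infty$.
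\end{proof}

This recovers the asymptotic bound of \cite[Theorem 3]{KMY}, which has $4\nu$ in place of $\nu$ and the smaller range $\alpha\le\delta_\ell/(2L\delta_u^2)$.

\section{Related Work}\label{sec:related}

The only earlier proof of \cite[Theorem 2]{KMY} known to us is the original one. It first shows that the infeasibility decays R-linearly, using an external lemma on convolutions of sequences. It then establishes a formula for the conditional mean of $x_{k+1}-x_k$, a perturbed descent property of $d(x_k)$, and a bound on the second moment of $x_{k+1}-x_k$. These are inserted in the expansion of $f(x_{k+1})$ with the help of six auxiliary constants, and the Robbins--Siegmund theorem \cite{RS} is applied.

In our notation, that expansion contains the term $\nabla f(x_k)^T(w_{k+1}-w_k)$. It is linear in the infeasibility and involves the component of the gradient orthogonal to $S$, which the decrease $\Delta_k\|p_k\|^2$ does not control. The gradient bound and the summability of $\mu_k$ serve in \cite{KMY} to handle it. The expansion of $f(z_{k+1})$ has no such term. As a result, the three intermediate estimates, the decay rate and the distinction between feasible and infeasible runs all become unnecessary. Our supermartingale $M_k$ is the usual one behind \cite{RS}. Since the accumulated errors have a deterministic bound, Doob's theorem applies to it with no stopping argument.

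Analyzing a sequence that the algorithm never computes is the perturbed iterate idea of Mania et al.\ \cite{Mania}. Stich and Karimireddy \cite{SK} use it for delayed and compressed updates, including nonconvex problems without bounded gradients. Lemma \ref{lem:descent} is a projected version of their one-step estimate for virtual iterates. For linear constraints, Li and Zhang \cite{LZ} split the iterates into the same two orthogonal components as we do. They study convex problems, with exact projections performed periodically. Our contribution is the observation that $\pi_S(x_k)$ is such a virtual sequence for the inexact projections \eqref{residual}, and the resulting proof. Square summable projection tolerances appear earlier in the \textsc{ipas} method \cite{IPAS}, which relies on a line search and on adaptive sample sizes.

In the unconstrained case, almost sure convergence of the function values and of the gradients, without boundedness assumptions, was proved by Bertsekas and Tsitsiklis \cite{BT}. Biased gradients are treated by Karandikar and Vidyasagar \cite{KV}, among others. Lemma \ref{lem:split} exhibits $\{z_k\}$ as a biased stochastic gradient iteration on $S$, but we invoke no convergence theorem for such iterations. The inequality $\|\nabla f\|^2\le2L(f-f^*)$ is standard; see, e.g., \cite{SK,KV}. The use of cubes in Corollary \ref{cor:lim} is a discrete form of Tao's argument for a variant of Barb\u{a}lat's lemma \cite{Tao}.

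\section{Conclusions}\label{sec:con}

Measuring progress at the exact projections of the iterates reduces the analysis of \name\ to the single inequality \eqref{descent}. This inequality gives the almost sure convergence theorem of \cite{KMY} without bounded gradients and with tolerances such as $\mu_k=1/(k+1)$. It also gives the bound for constant step-sizes and, with a few more lines, convergence of the optimality measure along the whole sequence.

\end{document}
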